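# What Many Heads Can, One Can: Attention Heads and Bits of Precision Are Interchangeable at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ekbote et al. showed that in a transformer for the conditional $k$-gram, two attention heads can be replaced by one head and an MLP. Their argument depends on the two heads reading overlapping windows. We show that no relation between the heads is needed. Take any $L$-layer softmax transformer with $H$ heads, dimension $d$, precision $p$, context length $T$ and logit range $B$. It is simulated by an $L$-layer transformer with **one head per layer**, dimension $d+2$, and $O(H\lambda(B+\lambda)^3)$ bits of precision, where $\lambda=O(p+\log(dHT))$. Each MLP grows by a ReLU network of polynomial size. Conversely, polynomially many heads bring the precision down to a logarithm, again at the same depth. Thus heads and bits are interchangeable at polynomial cost. The linear dependence on $H$ is optimal, and a polynomial dependence on $B$ is necessary. For unbounded logits and absolute positions, we show that $r$ single-head layers replace any number of heads, at an overhead governed by $2^{O(p/r)}$.

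## 1 Introduction

> *"There are things whose number is unknown. Counted by threes, two remain; by fives, three remain; by sevens, two remain. How many things are there?"*
> — *Sunzi Suanjing*

A transformer layer runs several attention heads side by side [1]. Each head has its own softmax, so each can look at a different part of the context. It is natural to expect that removing heads must be paid for with more layers.

In-context learning of Markov chains has repeatedly defied this expectation. The first constructions of a $k$th-order induction head used $k$ heads and two layers [2, 3]. Rajaraman et al. [4] used one head and three layers, and asked how depth, heads and non-linearity interact. Ekbote et al. [5] then reached one head and two layers. Their first head stores a window of $k$ symbols as base-3 digits. An MLP reads off one digit and reconstructs the shifted window that a second head would have supplied.

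That argument concerns two positional heads, one a shift of the other. General heads depend on content, attend to unrelated tokens, and are normalized separately. For them, the known results suggest that heads are hard to remove. Without an MLP, $H+1$ heads are strictly stronger than $H$, at any dimension and precision [6]. With a shallow MLP of bounded weights, too few heads force a blow-up exponential in the sequence length [7]. So the general question remains:

> **Can one head and an MLP do the work of any number of heads, with no extra layers?**

We show that they can, at a cost polynomial in the range of the attention logits.

> **Main Contributions.**
>
> 1. Every multi-head transformer is simulated by a single-head transformer of the same depth and almost the same dimension. The cost is precision, linear in the number of heads and polynomial in the logit range and $\log T$ (Theorem 2).
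> 2. The exchange can be reversed: more heads reduce the precision to a logarithm at the same depth (Theorem 3).
> 3. For sharp attention, the depth cannot always be preserved cheaply (Proposition 1). A depth factor independent of the number of heads still suffices (Theorem 4).

**Comparison with other single-head constructions.** Earlier constructions multiply the depth by $H$, store the whole sequence, or treat one task.

| Construction | Applies to | Depth | Main cost |
|---|---|---|---|
| Heads in sequence (see [8]) | any transformer | $HL$ | depth |
| Yu et al. [7] | retrieval functions | $1$ | dimension $\Omega(T)$ |
| Ekbote et al. [5] | conditional $k$-gram | $2$ | $O(k+\log T)$ bits |
| **Theorem 2** | any transformer of logit range $B$ | $L$ | $O(H\lambda(B+\lambda)^3)$ bits |
| **Theorem 4** | any transformer without relative key encodings | $rL$ | size $H^{O(1)}(d\lambda)^{O(r)}2^{O(p/r)}$ |

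**Notation.** Vectors are bold, $\|\cdot\|$ is the maximum norm, and $[k]=\{1,\dots,k\}$. The one-hot vector of a symbol $x$ is $\mathbf e_x$. The numbers of precision $p$ are $\mathcal F_p=\{a2^{-p}:a\in\mathbb Z,\ |a|\le4^p\}$. We assume $p,B\ge1$ and $T\ge2$, and put $0^0=1$.

### 1.1 Related Work

Michel et al. [9] found that many heads of trained models can be pruned. The closest theoretical results are the lower bounds [6, 7], whose restrictions on the MLP exclude our construction. Chakrabarti et al. [10] show that a single bit of precision can matter when heads and dimension are fixed. As in Sanford et al. [11], we count attention layers as depth and regard polylogarithmic size as small. D'Angelo et al. [12] realize smoothed $k$-gram estimators with $k$ heads in the first layer.

Our tools have classical sources. Running many computations in one by the Chinese remainder theorem is the batching method of homomorphic encryption [13]. Reading a series from one evaluation is Kronecker substitution. Polynomial approximation of attention with bounded logits is used by Alman and Song [14], and bit extraction by networks goes back to [15]. The digit enumeration in Theorem 4 is inspired by weight reduction for threshold circuits [16, 17]. The idea of letting an MLP decode digits in place of a head comes from [5].

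## 2 Background

### 2.1 Transformer Model

We use the architecture of [5], with relative positional encodings [18], and make the rounding explicit.

> **Definition 1 (Transformer).** A transformer with $L$ layers, $H$ heads, dimension $d$ and precision $p$ maps $x_{0:T}$ to states $\mathbf x_n=\mathrm{Emb}(x_n,n)\in\mathcal F_p^d$. In each layer, head $h$ forms logits and values
> $$s^h_{n,i}=\langle \mathbf W_K^h\mathbf x_i+\boldsymbol\pi^{h,K}_{n-i},\ \mathbf W_Q^h\mathbf x_n\rangle,\qquad \mathbf v^h_{n,i}=\mathbf W_V^h\mathbf x_i+\boldsymbol\pi^{h,V}_{n-i}\qquad(i\le n).$$
> The matrices are $d\times d$, and all parameters lie in $\mathcal F_p$. The attention output is
> $$\mathbf y_n=\sum_{h=1}^H\sum_{i\le n}\mathrm{softmax}_i(s^h_{n,\cdot})\,\mathbf v^h_{n,i}.$$
> The next state is $\mathrm{MLP}(\mathbf x_n,\hat{\mathbf y}_n)\in\mathcal F_p^d$. Here $\hat{\mathbf y}_n$ is an *admissible rounding*: any point of $2^{-p}\mathbb Z^d$ within $2^{-p}$ of $\mathbf y_n$.

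A *run* is a choice of admissible roundings. A transformer *computes* a function if its final state at position $T$ gives the right value in every run. The MLPs may be arbitrary maps. When we bound their size, they are feed-forward ReLU networks of any depth, evaluated exactly, with weights in $\mathcal F_p$. Size is the number of weights.

Throughout, put
$$\lambda=5p+\lceil\log_2(dH(T+1))\rceil,\qquad V=(d+1)4^p.$$
Then
$$\|\mathbf v^h_{n,i}\|\le V,\qquad HV(T+1)\le2^{\lambda-2p}.\tag{1}$$

### 2.2 Logit Range and Simulation

> **Definition 2 (Logit range).** A transformer has logit range $B$ if $|s^h_{n,i}-s^h_{n,i'}|\le B$ for all $h$ and $i,i'\le n$, in every layer of every run.

A logit gap of $O(\log T)$ already concentrates attention up to error $1/\mathrm{poly}(T)$. Polylogarithmic range therefore covers positional heads, lookups by key, and context matching at polylogarithmic order.

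> **Definition 3 (Simulation).** One transformer *simulates* another if, on every input, each of its runs ends in the final states of some run of the other. The states may be padded with zeros or written in binary.

In particular, a simulator computes every function that the original computes.

## 3 Warm Up: One Head Holds the Power Sums of Many

We first replace the exponential by powers and work over the integers.

> **Definition 4 (Integer head).** An integer head consists of integer matrices $\mathbf A,\mathbf C$ and integer vectors $\mathbf a_{0:T},\mathbf c_{0:T}$. On inputs $\mathbf z_0,\dots,\mathbf z_T\in\mathbb Z^d$, its scores and values are
> $$\sigma_{n,i}=\langle\mathbf A\mathbf z_i+\mathbf a_{n-i},\mathbf z_n\rangle,\qquad\mathbf u_{n,i}=\mathbf C\mathbf z_i+\mathbf c_{n-i}.$$
> With $\Delta_{n,i}=\sigma_{n,i}-\sigma_{n,n}$, its *power sums* are
> $$\mathbf M_{n,j}=\sum_{i\le n}\Delta_{n,i}^{\,j}\,(\mathbf u_{n,i},1)\in\mathbb Z^{d+1}.$$

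> **Theorem 1 (Power sums).** Fix $H$ integer heads and integers $J,\Lambda\ge1$. Suppose that $d$, $H$, $T+1$, and all entries of the heads and inputs are at most $2^\Lambda$ in absolute value. There is one softmax head, of dimension $d+2$ and precision $O(H\Lambda J^3)$, with the following property. From any admissible rounding of its output at position $n$, all the power sums $\mathbf M^h_{n,j}$ with $h\in[H]$ and $0\le j\le J$ can be recovered exactly in time $\mathrm{poly}(H,d,\Lambda,J)$. Its attention weights are uniform up to a factor $1\pm\frac1{T+1}$.

*Proof sketch.* Choose pairwise coprime moduli $m_1,\dots,m_H$, and one integer head whose parameters agree with those of head $h$ modulo $m_h$. A power sum is an integer polynomial in the parameters. So the merged power sum $\mathbf M^*_{n,j}$ reduces to $\mathbf M^h_{n,j}$ modulo $m_h$.

Now use the merged scores, multiplied by a tiny $\varepsilon$, as logits. The weight that position $n$ puts on itself reveals the softmax denominator. Dividing by that weight leaves
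$$\mathbf M^*_{n,0}+\varepsilon\,\mathbf M^*_{n,1}+\frac{\varepsilon^2}{2!}\,\mathbf M^*_{n,2}+\cdots.$$
Each $\mathbf M^*_{n,j}$ is an integer vector, so they can be read off one at a time. Appendix A has the full proof. ∎

## 4 Main Result: Single-Head Construction at Every Depth

> **Theorem 2 (Heads into bits).** Every $L$-layer transformer with $H$ heads, dimension $d$, precision $p$ and logit range $B$ is simulated by an $L$-layer transformer with one head per layer, dimension $d+2$, and precision
> $$P=O\big(H\lambda(B+\lambda)^3\big).$$
> Each new MLP is the original MLP preceded by a ReLU network of size $\mathrm{poly}(H,d,\lambda,B)$. This network does not depend on the weights being simulated.

**Remark 1 (Dependence on length).** With $\Theta(T)$ bits, one head could store a whole binary input. In Theorem 2, the length enters only through $\log T$.

*Proof sketch.* After scaling, the heads of a layer are integer heads. On $[-B,B]$, the exponential is well approximated by its Taylor polynomial of degree $J=O(B+\lambda)$. So the numerator and denominator of every softmax are, up to negligible error, linear combinations of power sums. The MLP obtains these from Theorem 1, divides head by head, adds, and rounds. See Appendix B. ∎

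The Chinese remainder theorem also works in the other direction.

> **Theorem 3 (Bits into heads).** Every transformer as in Theorem 2 is simulated by an $L$-layer transformer of precision $O(\log(Td\lambda B))$ whose number of heads, dimension and logit range are $\mathrm{poly}(H,d,\lambda,B)$. If the original MLPs have size $N$, the new ones have size $\mathrm{poly}(N,H,d,\lambda,B)$.

*Proof sketch.* It is enough to find the power sums modulo many small primes. After reduction modulo a small prime, the scores take few values. One low-precision head for each value adds up the tokens that attain it. See Appendix C. ∎

The next statement follows at once from the two theorems.

> **Corollary 1 (Two normal forms).** Fix $L$. Consider the function families computed by $L$-layer transformers whose number of heads, dimension, precision, logit range and MLP size are all $\mathrm{polylog}(T)$. This class is unchanged if we require one head per layer. It is also unchanged if we instead require precision $O(\log T)$.

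We now return to Markov chains on $S$ symbols. For a set of lags $I\subseteq[k]$, let
$$N_I(a)=\#\{\,k\le i\le T:\ x_i=a,\ \ x_{i-t}=x_{T+1-t}\text{ for all }t\in I\,\}.$$
The conditional $k$-gram is $N_{[k]}$ normalized. Back-off, interpolation and skip-gram estimators combine the counts of several lag sets.

> **Corollary 2 (Many induction heads in one).** Let $\mathcal I$ be any nonempty family of subsets of $[k]$. There is a two-layer, single-head transformer of dimension $O(kS)$ and precision $O(|\mathcal I|k^3\log(kST|\mathcal I|))$ whose last MLP recovers all $N_I(a)$, $I\in\mathcal I$, exactly. Both of its attention maps are uniform up to a factor $1\pm\frac1{T+1}$.

For the $k$-gram alone, the construction of [5] is smaller. Corollary 2 handles unrelated lag sets together. It also shows that computing the $k$-gram does not force attention to concentrate on matching contexts.

**Role of the MLP.** Without the MLP, Theorem 2 is false [6]. Our decoder is deep and very sensitive to its input. The theorem describes what transformers can represent; it does not give a faster implementation or a training method.

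## 5 Sharp Attention

The next bound shows that the costs in Theorem 2 cannot be removed. Its proof adapts the pinning and pigeonhole argument of [7] to finite precision (Appendix D).

> **Proposition 1 (Lower bound).** Let $H,R\ge2$ and $T\ge HR$. Some function is computed by one layer with $H$ heads, dimension $3$, precision $O(\log T)$ and logit range $O(R\log T)$, while every one-layer, single-head transformer computing it with dimension $D$ and precision $P$ satisfies
> $$D\,\big(P+\log(DT)\big)=\Omega(HR).$$
> This holds for arbitrary MLPs.

**Remark 2 (Tightness).** For $R=2$ and constant dimension, one head needs $\Omega(H)-O(\log T)$ bits, and Theorem 2 uses $O(H\log^4T)$. For $H=2$ and $R=\lfloor T/2\rfloor$, one head needs size nearly linear in $T$.

Large logits can nevertheless be handled with a few more layers.

> **Theorem 4 (Unbounded logits).** Consider an $L$-layer transformer with $H$ heads, dimension $d$, precision $p$ and $\boldsymbol\pi^{h,K}=0$. No bound on its logit range is assumed. For every integer $r\ge1$, it is simulated by a single-head transformer with $rL$ layers whose dimension, precision and added MLP size per layer are at most
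> $$H^{O(1)}\,(d\lambda)^{O(r)}\,2^{O(p/r)}.$$

**Remark 3 (Depth–width tradeoff).** Let $p=O(\log T)$ and $H,d=T^{o(1)}$. For each fixed $\delta\in(0,1)$, a single-head transformer with $O(L/\delta)$ layers and overhead $T^\delta$ suffices. Running the heads in sequence would take $HL$ layers.

*Proof sketch.* Write each logit with $r$ digits in a large base, without carrying. Each digit is then an inner product of moderate range. Every position searches for its largest logits, from the top digit downward. Few digit prefixes stay close to the maximum, and one head can test all their extensions at once. See Appendix E. ∎

## 6 Conclusion

The replacement of a head by an MLP, found in [5] for the conditional $k$-gram, is possible in every softmax transformer. At polylogarithmic size and logit range, the number of heads has no effect on what a given depth can compute.

Three questions remain open. The required precision grows between linearly and cubically in $B$, and we do not know the exponent. We do not know whether one head and logarithmic precision can be achieved together at polylogarithmic dimension. Finally, it would be useful to know which groups of heads can be merged by a decoder that tolerates noise.

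---

# Appendix

## A Power Sums from One Head

### A.1 Two Elementary Facts

**Algorithms as MLPs.** A polynomial-time map between fixed-point numbers is computed exactly by a ReLU network of polynomial size. To see this, shift and scale each input to an integer $w\in[0,2^{t+1})$. Its top bit is
$$\mathrm{ReLU}(w-2^t+1)-\mathrm{ReLU}(w-2^t).$$
Subtract $2^t$ times this bit and repeat. Then evaluate a Boolean circuit for the map, using $\mathrm{NAND}(a,b)=1-\mathrm{ReLU}(a+b-1)$, and recombine the output bits. Powers of two are obtained by repeated doubling or halving, so all weights can lie in $\mathcal F_1$. We therefore describe MLPs by algorithms.

**Stability of ratios.** Let $Z\ge1$, $W\ge1$ and $\|\mathbf N/Z\|\le W$. If $(\hat{\mathbf N},\hat Z)$ is within $\eta\le1/2$ of $(\mathbf N,Z)$, then
$$\left\|\frac{\hat{\mathbf N}}{\hat Z}-\frac{\mathbf N}Z\right\|=\frac{\|(\hat{\mathbf N}-\mathbf N)-(\hat Z-Z)\mathbf N/Z\|}{\hat Z}\le4W\eta.\tag{2}$$

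### A.2 Proof of Theorem 1

Fix $n$ and omit it from the notation.

**Sizes.** The entries of $\mathbf A\mathbf z_i+\mathbf a_{n-i}$ and $\mathbf u_i$ are at most $d\,2^{2\Lambda}+2^\Lambda\le2^{4\Lambda}$ in absolute value. Hence $|\sigma_i|\le2^{6\Lambda}$, and each head satisfies
$$|\Delta_i|\le2^{7\Lambda},\qquad\|\mathbf u_i\|\le2^{4\Lambda},\qquad\|\mathbf M_j\|\le2^{5\Lambda+7\Lambda j}\quad(j\ge0).\tag{3}$$
In particular, $\|\mathbf M^h_j\|\le U:=2^{12\Lambda J}$ for $j\le J$.

**Merging.** Let $m_h$ be the least power of the $h$th prime that exceeds $2U$. That prime is at most $(h+1)^2\le2^{4\Lambda}$, so $m_h\le2^{17\Lambda J}$. Thus
$$\prod_hm_h\le2^\mu,\qquad\mu:=17H\Lambda J.$$
Apply the Chinese remainder theorem to each parameter. This gives an integer head, marked by $*$, with entries in $[0,2^\mu)$, that agrees with head $h$ modulo $m_h$ for every $h$. Consequently
$$\mathbf M^*_j\equiv\mathbf M^h_j\pmod{m_h}.$$
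For $j\le J$, each entry of $\mathbf M^h_j$ is the unique representative of its residue in $(-m_h/2,m_h/2)$. So it suffices to recover $\mathbf M^*_0,\dots,\mathbf M^*_J$. The merged head satisfies (3) with $\mu$ in place of $\Lambda$.

**The softmax head.** Put
$$\varepsilon=2^{-23\mu J},\qquad P=37\mu J^2.$$
The head receives $(\mathbf z_i,0,0)$. On the first $d$ coordinates, take
$$\mathbf W_Q=\varepsilon\mathbf I,\quad\mathbf W_K=\mathbf A^*,\quad\boldsymbol\pi^K_t=\mathbf a^*_t,\quad\mathbf W_V=\mathbf C^*,$$
with zeros elsewhere. Let $\boldsymbol\pi^V_t=(\mathbf c^*_t,1,\mathbb 1[t=0])$. All these parameters lie in $\mathcal F_P$.

The logits are $\varepsilon\sigma^*_i$, and $|\varepsilon\Delta^*_i|\le2^{-16\mu}$. Since $T+1\le2^\mu$, this gives the claim of near-uniformity. The output is
$$\mathbf y=\frac{(\mathbf F,1)}Z,\qquad\mathbf F=\sum_ie^{\varepsilon\Delta_i^*}(\mathbf u_i^*,1),\qquad Z=\sum_ie^{\varepsilon\Delta_i^*}.$$
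Here $Z\le2^{\mu+1}$ and $\|\mathbf F\|\le2^{5\mu+1}$.

**Decoding.** Let $\hat{\mathbf F}$ be the first $d+1$ coordinates of $\hat{\mathbf y}$ divided by the last. The vector $Z\hat{\mathbf y}$ is within $Z2^{-P}$ of $(\mathbf F,1)$. By (2),
$$\|\hat{\mathbf F}-\mathbf F\|\le2^{6\mu+4-P}\le2^{10\mu-P}.$$
Expanding the exponential gives $\mathbf F=\sum_{l\ge0}\varepsilon^l\mathbf M^*_l/l!$. Suppose $j\le J$ and that $\mathbf M^*_0,\dots,\mathbf M^*_{j-1}$ are known. Compute
$$j!\,\varepsilon^{-j}\Big(\hat{\mathbf F}-\sum_{l<j}\frac{\varepsilon^l}{l!}\mathbf M^*_l\Big).$$
This differs from $\mathbf M^*_j$ for two reasons. By (3), the tail of the series contributes at most
$$2^{5\mu+7\mu j}\sum_{t\ge1}(2^{7\mu}\varepsilon)^t\le2^{12\mu+7\mu J+1}\varepsilon\le\tfrac18.$$
The error in $\hat{\mathbf F}$ contributes at most
$$J!\,\varepsilon^{-J}2^{10\mu-P}\le2^{J^2+23\mu J^2+10\mu-37\mu J^2}\le\tfrac18.$$
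Rounding to the nearest integer vector therefore returns $\mathbf M^*_j$. The whole procedure uses polynomially many operations on rationals of polynomial length. ∎

## B Single-Head Construction

### B.1 From Power Sums to Exponential Sums

**Lemma 1.** Consider one layer with parameters $H,d,p$, on states for which $|s^h_{n,i}-s^h_{n,n}|\le B$. Let $t\ge0$ be an integer. One head of dimension $d+2$ and precision $O(H\lambda(B+\lambda+t)^3)$, followed by an algorithm running in time $\mathrm{poly}(H,d,\lambda,B,t)$, computes for every $h$ the vector
$$\sum_{i\le n}\exp(s^h_{n,i}-s^h_{n,n})\,(\mathbf v^h_{n,i},1)$$
to within $2^{-t}$. The algorithm does not depend on the layer's weights.

*Proof.* Put $\mathbf z_i=2^p\mathbf x_i$, and for each head put
$$\mathbf A=2^{2p}\mathbf W_Q^\top\mathbf W_K,\quad\mathbf a_l=2^{3p}\mathbf W_Q^\top\boldsymbol\pi^K_l,\quad\mathbf C=2^p\mathbf W_V,\quad\mathbf c_l=2^{2p}\boldsymbol\pi^V_l.$$
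All entries are integers of absolute value at most $d\,2^{5p}\le2^\lambda$. These integer heads have $\sigma=2^{4p}s$ and $\mathbf u=2^{2p}\mathbf v$.

Apply Theorem 1 with $\Lambda=\lambda$ and $J=\lceil8B\rceil+\lambda+t$. The factor $2^p$ in $\mathbf z_i$ is absorbed into the three matrices of the new head, whose entries stay in $\mathcal F_P$.

Let $E_J$ be the degree-$J$ Taylor polynomial of the exponential. Then
$$\sum_{j\le J}\frac{2^{-4pj}}{j!}\mathbf M^h_{n,j}=\sum_{i\le n}E_J(s^h_{n,i}-s^h_{n,n})\,(2^{2p}\mathbf v^h_{n,i},1).$$
Divide the first $d$ coordinates by $2^{2p}$. For $|x|\le B$,
$$|e^x-E_J(x)|\le e^B\Big(\frac{eB}{J+1}\Big)^{J+1}\le e^B2^{-J}\le2^{-\lambda-t}.$$
By (1), the total error is at most $(T+1)V2^{-\lambda-t}\le2^{-t}$. ∎

### B.2 Proof of Theorem 2

We show by induction on the layer that the simulator's states are $(\mathbf x_n,0,0)$, where the $\mathbf x_n$ belong to a run of the original. For the embeddings this is a definition.

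Given such states, the range bound holds, so Lemma 1 applies with $t=\lambda+3$. For each head, the last coordinate of the exact sum is at least $1$, because of the term $i=n$. Dividing the other coordinates by it gives that head's output.

Perform these divisions on the approximate sums and add over the heads. By (1) and (2), the result is within
$$4HV2^{-\lambda-3}\le2^{-p-1}$$
of $\mathbf y_n$. The nearest point of $2^{-p}\mathbb Z^d$ is then an admissible rounding of $\mathbf y_n$. Pass it, with $\mathbf x_n$, to the original MLP. This extends the run by one layer. Section A.1 turns the decoder into a ReLU network of the stated size. ∎

### B.3 Proof of Corollary 2

Both layers apply Theorem 1 with $\Lambda=O(\log(kST|\mathcal I|))$.

**Layer One.** Embed $x_n$ as $(\mathbf e_{x_n},1)$, padded with zeros. For $t\in[k]$, take the integer head with score $\mathbb 1[n-i=t]$ and value $\mathbf e_{x_i}$. The score comes from $\mathbf a_{n-i}$ and the constant coordinate. The value part of $\mathbf M_{n,1}$ is $\mathbf e_{x_{n-t}}$, or zero if $n<t$. With $J=1$, the MLP can therefore write the state
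$$\big(\mathbf e_{x_n},\dots,\mathbf e_{x_{n-k}},\ \mathbb 1[n\ge k]\,\mathbf e_{x_n}\big).$$

**Layer Two.** For $I\in\mathcal I$, take the integer head with
$$\sigma_{n,i}=\sum_{t\in I}\langle\mathbf e_{x_{i-t}},\mathbf e_{x_{n+1-t}}\rangle,\qquad\mathbf u_{n,i}=\mathbb 1[i\ge k]\,\mathbf e_{x_i}.$$
The score lies in $\{0,\dots,|I|\}$, so $\binom{\sigma_{T,i}}{|I|}$ is the indicator of a full match. Hence
$$N_I=\sum_i\binom{\sigma_{T,i}}{|I|}\mathbf u_{T,i}.$$
The binomial coefficient is a polynomial of degree at most $k$ in $\Delta_{T,i}$. Its coefficients depend on $\sigma_{T,T}$, which position $T$ knows. So the power sums with $J=k$ determine $N_I$. ∎

## C Bits into Heads

We prove Theorem 3. The simulator stores $\mathbf x_n$ in binary, together with the integer features used below. Each feature is a polynomial-time function of $\mathbf x_n$, supplied by the embedding or the preceding MLP.

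By Appendix B, it suffices to compute in one layer all $\mathbf M^h_{n,j}$ with $j\le J=\lceil8B\rceil+2\lambda+3$. Their entries are at most $2^{12\lambda J}$ in absolute value. They are therefore determined by their residues modulo the first $12\lambda J+2$ primes, each of which is $O(\lambda^2J^2)$.

**Reduction modulo a prime.** Fix a head and one such prime $q$. Write $\overline{\mathbf w}$ for the entrywise reduction of $\mathbf w$ into $\{0,\dots,q-1\}$. Define
$$\alpha_{n,i}=\langle\overline{\mathbf A\mathbf z_i},\overline{\mathbf z_n}\rangle,\qquad\beta_{n,i}=\langle\overline{\mathbf a_{n-i}},\overline{\mathbf z_n}\rangle,\qquad\mathbf w_{n,i}=\overline{\mathbf C\mathbf z_i}+\overline{\mathbf c_{n-i}}.$$
Then $0\le\alpha_{n,i},\beta_{n,i}<dq^2$. Modulo $q$, we have $\sigma_{n,i}\equiv\alpha_{n,i}+\beta_{n,i}$ and $\mathbf u_{n,i}\equiv\mathbf w_{n,i}$.

Let $I_{\alpha\beta}=\{i<n:\alpha_{n,i}=\alpha,\ \beta_{n,i}=\beta\}$. Grouping the terms gives
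$$\mathbf M_{n,j}\equiv0^j(\mathbf w_{n,n},1)+\sum_{\alpha,\beta}(\alpha+\beta-\sigma_{n,n})^j\sum_{i\in I_{\alpha\beta}}(\mathbf w_{n,i},1)\pmod q.$$
Position $n$ knows $\mathbf w_{n,n}$ and $\sigma_{n,n}$. It remains to find the inner sums.

**One head for each pair $(\alpha,\beta)$.** Put $E_{n,i}=(\alpha_{n,i}-\alpha)^2+(\beta_{n,i}-\beta)^2$. Then
$$E_{n,i}=\big\langle(\overline{\mathbf A\mathbf z_i},1)^{\otimes2},(\overline{\mathbf z_n},-\alpha)^{\otimes2}\big\rangle+\big\langle(\overline{\mathbf a_{n-i}},1)^{\otimes2},(\overline{\mathbf z_n},-\beta)^{\otimes2}\big\rangle.$$
The first term pairs a key with a query, and the second pairs a relative key encoding with a query. Add one coordinate with query $E_{n,n}$ and relative key $-\mathbb 1[i=n]$, and scale the queries by $-\kappa$. The logits are now $-\kappa E_{n,i}$ for $i<n$ and $0$ for $i=n$. Give this head the values $(\mathbf w_{n,i},\mathbb 1[i=n])$, in a block of coordinates used by no other head.

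The logit is zero on $I_{\alpha\beta}\cup\{n\}$ and at most $-\kappa$ elsewhere. So the output is within $2q(T+1)e^{-\kappa}$ of the uniform average over that set. Choose
$$\kappa=\lceil\ln(16q(T+1)^3)\rceil,\qquad2^{-P}\le\frac1{8(T+1)^2}.$$
The rounded output is then within $1/(4(T+1)^2)$ of the average.

The last coordinate of the average is $1/(|I_{\alpha\beta}|+1)$. Its possible values are more than $(T+1)^{-2}$ apart, so $|I_{\alpha\beta}|$ is determined. Multiply the other coordinates by $|I_{\alpha\beta}|+1$, round, and subtract $\mathbf w_{n,n}$. This gives the inner sum exactly.

**Resources.** There are $(dq^2)^2$ new heads for each original head and prime. All features and attention parameters are integers of magnitude $\mathrm{poly}(d,\lambda,J)$. This gives the bounds on heads, dimension, range and precision. An original MLP of size $N$ can be evaluated on binary inputs in time $\mathrm{poly}(N,d,\lambda)$, so Section A.1 gives the bound on MLP size. ∎

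## D The Lower Bound

We prove Proposition 1. The alphabet is $\{-1,0,1\}$. Split the first $HR$ positions into $H$ blocks of length $R$. Let $f$ be the sum, over the blocks, of the last nonzero symbol. An all-zero block contributes $0$.

**With $H$ heads.** Embed $x$ as $(x,|x|,1)$, and let $\kappa=\lceil\ln(16H(T+1))\rceil$. At position $T$, head $h$ gives position $i$ the logit $\kappa R|x_i|$. If $i$ is the $\rho$th position of block $h$, a relative encoding adds $\kappa(R+\rho)$. The value is $x_i$.

The largest logit leads by at least $\kappa$, and its value is the contribution of block $h$. The summed output is within $2H(T+1)e^{-\kappa}\le1/8$ of $f$, so the MLP recovers $f$ by rounding. The logit range is at most $3\kappa R$.

**With one head.** Fix $x_T=0$. At position $T$, the head gives symbol $a$ at position $i$ an unnormalized weight $w(i,a)>0$ and a value $\mathbf v(i,a)$ of norm at most $W=(D+1)4^P$.

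Choose a pair $(i,a)$ of largest weight, allowing only $a=0$ at $i=T$, and fix $x_i=a$. Rescale so that this weight is $1$. On every input with this symbol, the vector
$$(\mathbf N,Z)=\sum_iw(i,x_i)\,(\mathbf v(i,x_i),1)$$
has $Z\ge1$ and norm at most $(T+1)W$.

Choose $H-1$ blocks that avoid the fixed position, and put $+1$ at the end of each. Fill their other $(H-1)(R-1)$ positions with arbitrary signs. Put zeros in all positions still unassigned.

Suppose two different sign patterns give vectors $(\mathbf N,Z)$ within $\eta=2^{-P}/(8W)$ of each other. Take a block in which they differ, and the last position of that block at which they differ. In both inputs, overwrite the later positions of that block with zeros. The inputs agreed on these positions, so the difference between their vectors is unchanged.

The values of $f$ now differ by $2$. By (2), however, the attention outputs differ by at most $2^{-P-1}$. The grid point nearest to one output is then an admissible rounding of both, so some run is wrong.

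Hence all $2^{(H-1)(R-1)}$ vectors are more than $\eta$ apart. Counting cubes of side $\eta$ gives
$$(H-1)(R-1)\le(D+1)\log_2\!\big(2(T+1)W/\eta+1\big)=O\big(D(P+\log(DT))\big).\qquad∎$$

## E Unbounded Logits

We prove Theorem 4 by replacing each layer with $r$ layers. We describe the search for one original head. The searches for all $H$ heads run together.

**Digits.** Write the positive and negative parts of each coordinate of $\mathbf x_n$ in binary. This gives
$$\mathbf x_n=\sum_{e=1}^\nu\beta_e(n)\,\mathbf b_e,\qquad\beta_e(n)\in\{0,1\},\qquad\nu=2d(2p+1),$$
where each $\mathbf b_e$ is a fixed coordinate vector times $\pm2^u$, with $|u|\le p$.

Put $K=d^2\,16^p$ and $k_e(i)=\langle\mathbf W_K\mathbf x_i,\mathbf W_Q\mathbf b_e\rangle+K\in[0,2K]$. Shifting a row of logits does not change its softmax, so we may assume
$$s_{n,i}=\sum_e\beta_e(n)\,k_e(i).$$
Let $b=\lfloor(2K)^{1/r}\rfloor+1$. Write $k_e=\phi_e+\sum_{j=0}^{r-1}b^jk_{e,j}$, with $\phi_e\in[0,1)$ and digits $k_{e,j}\in\{0,\dots,b-1\}$. Define
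$$g_j(n,i)=\sum_e\beta_e(n)\,k_{e,j}(i)\in\{0,\dots,\nu b-1\},\qquad\phi(n,i)=\sum_e\beta_e(n)\,\phi_e(i)\in[0,\nu).$$

Fix $n$. The *level-$j$ signature* of a position $i\le n$ is $\gamma=(g_{r-1}(n,i),\dots,g_j(n,i))$. Its value is
$$\mathrm{val}(\gamma)=\sum_{l\ge j}b^{l-j}\gamma_l=\sum_e\beta_e(n)\lfloor k_e(i)/b^j\rfloor.$$
Therefore
$$b^j\,\mathrm{val}(\gamma)\le s_{n,i}<b^j\,(\mathrm{val}(\gamma)+\nu).\tag{4}$$

**Testing many signatures in one layer.** Put $w=\nu+4\lambda$ and $\eta=2^{-4\lambda}w^{-r}$. For a candidate level-$j$ signature $\gamma$, let
$$\mathbf N_\gamma=\sum_{i\le n\text{ with signature }\gamma}e^{\phi(n,i)}(\mathbf v_{n,i},1).$$
The integer $E_\gamma(n,i)=\sum_{l\ge j}(g_l(n,i)-\gamma_l)^2$ lies in $[0,r(\nu b)^2]$. It vanishes exactly when $i$ has signature $\gamma$. As in Appendix C, it is an inner product, of dimension at most $r(\nu+1)^2$, between features of $\mathbf x_i$ and features of $(\mathbf x_n,\gamma)$.

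Consider a head with logits $\phi(n,i)-\kappa E_\gamma(n,i)$ and values $\mathbf v_{n,i}$. Its unnormalized sum is within $(T+1)Ve^{\nu-\kappa}$ of $\mathbf N_\gamma$. This is at most $\eta/2$ for a suitable integer $\kappa=O(\nu+\lambda+r\log w)$. The logit range is at most $\nu+\kappa r(\nu b)^2$.

Reserve $w^{r-1}\nu b$ such heads for each original head. Every position writes its own candidates into their queries, repeating a candidate to fill unused heads. Lemma 1 evaluates all of these heads with a single head. Position $n$ knows their logits at $i=n$, so it can undo the shift in that lemma. Those logits are at most $\nu$, so $t=O(\nu+\log(1/\eta))$ suffices to obtain every $\mathbf N_\gamma$ to within $\eta$.

The last coordinate of $\mathbf N_\gamma$ is either $0$ or at least $1$. Thus we also learn exactly which candidates occur.

**The search.** Let $\Gamma_r$ contain only the empty signature. For $j=r-1,\dots,0$, use one layer to do the following.

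1. Test all $\nu b$ extensions of each signature in $\Gamma_{j+1}$.
2. Let $v_j$ be the largest value of an extension that occurs.
3. Let $\Gamma_j$ consist of the extensions that occur and have value greater than $v_j-w$.

Each list is nonempty. Different extensions of one signature have different integer values, so at most $w$ of them survive. Hence $|\Gamma_j|\le w^{r-j}$, and the reserved heads suffice.

If position $i$ is discarded at level $j$, then (4) gives
$$s_{n,i}<b^j(v_j-w+\nu)\le\max_{i'\le n}s_{n,i'}-4\lambda.$$
So the discarded positions carry total attention at most $(T+1)e^{-4\lambda}$. By (1), removing them from all heads and renormalizing changes $\mathbf y_n$ by at most
$$2HV(T+1)e^{-4\lambda}\le2^{-p-2}.$$

**The output.** At level $0$, we have $s_{n,i}=\mathrm{val}(\gamma)+\phi(n,i)$. Therefore
$$\sum_{\gamma\in\Gamma_0}e^{\mathrm{val}(\gamma)-v_0}\,\mathbf N_\gamma=e^{-v_0}\sum_{i\text{ not discarded}}e^{s_{n,i}}(\mathbf v_{n,i},1).$$
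The last coordinate is at least $1$. The left side has at most $w^r$ terms, with coefficients at most $1$. So the last MLP can compute it to within $2\cdot2^{-4\lambda}$.

Dividing by the last coordinate and adding over the heads introduces, by (2), an error of at most $8HV2^{-4\lambda}\le2^{-p-2}$. The total error is at most $2^{-p-1}$. The nearest grid point is therefore an admissible rounding of $\mathbf y_n$, and the original MLP is applied to it.

**Resources.** During the search, each state holds $\mathbf x_n$, its key features, its lists and its queries. The first features come from the embedding or the preceding MLP. The dimension, precision and decoding time are polynomial in $H$, $w^r$, $\nu$, $b$, $r$ and $\lambda$. Since $\nu,w=O(d\lambda)$ and $b=O(d^2\,2^{4p/r})$, they are at most $H^{O(1)}(d\lambda)^{O(r)}2^{O(p/r)}$. ∎
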